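# Sparse Carathéodory Decompositions for the Single Machine Scheduling Polytope in $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoeksma, Manthey and Uetz showed how to write a point of the single machine scheduling polytope with $n$ jobs as a convex combination of at most $n$ vertices in $O(n^2)$ time. This is optimal if every vertex is printed in full. We show that near-linear time suffices if one prints only the coordinates that change from one vertex to the next. For arbitrary positive processing times, every point is a convex combination of at most $n$ vertices, all but $O(\log n)$ of which arise from one schedule by moving at most one job. These vertices can be listed with $O(n\log n)$ coordinate changes in total. We compute the list and its coefficients exactly, in $O(n\log n)$ time with unit-cost arithmetic. We also prove a matching lower bound for deterministic algorithms based on arithmetic operations and comparisons. It holds even for unit processing times and sorted input.

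## Introduction

The single machine scheduling polytope is the convex hull of the completion time vectors of the $n!$ schedules that process $n$ jobs without preemption or idle time. Its dimension is $n-1$ [11], so by Carathéodory's theorem each of its points is a convex combination of at most $n$ vertices. The *decomposition problem* asks for such a combination, given positive processing times $p$ and a point $x$ of the polytope.

A generic point needs $n$ vertices, and a table of their coordinates has $n^2$ entries. We therefore use the *incremental encoding*. The output is a sequence of instructions for an array of $n$ numbers. Each instruction either assigns a given number to one entry, or declares the current array to be the next vertex and gives its coefficient. Thus every coordinate is computed explicitly, but unchanged coordinates need not be repeated. Arithmetic operations and comparisons of real numbers have unit cost, as do the usual operations on indices of $O(\log n)$ bits. Rounding of real numbers is not a primitive operation.

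*Motivation.* In Bayesian mechanism design for sequencing problems, a linear program produces expected completion times, which must then be realized by a lottery over schedules [7]. The same task occurs in online learning of permutations [14] and in fair ranking [8]. Optimization and separation over the scheduling polytope take $O(n\log n)$ time [11]. We ask whether decomposition is harder than these two problems.

*Related Work & Preliminaries.* The general method for decomposing a point is due to Grötschel, Lovász and Schrijver [5]. Hoeksma and Uetz [7] implemented it for the scheduling polytope in $O(n^3\log n)$ time. Hoeksma, Manthey and Uetz [6, Thm. 5] reached $O(n^2)$ by using a barycentric subdivision. To our knowledge, this is the best previous bound for arbitrary processing times.

More is known for the permutahedron, which is the case of unit processing times. Yasutake et al. [14] gave an $O(n^2)$ algorithm. Convex hulls of the permutations of an arbitrary vector were treated by Suehiro et al. [13] in $O(n^2)$ time and by Kletti et al. [8] in $O(n^2\log n)$ time. For these symmetric polytopes, sparse decompositions in near-linear time are implicit in the algorithm of Gonzalez and Sahni [4] for preemptive scheduling on uniform machines, with machines playing the role of positions. That approach needs an exchange of two jobs to leave all others in place. With unequal processing times, an exchange shifts every job in between.

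*Contribution & Main Ingredients.* For arbitrary positive processing times, we solve the decomposition problem in $O(n\log n)$ time in the incremental encoding (Theorem 5). Expanding the output into a table recovers the bound of [6]. No deterministic algorithm in our model is asymptotically faster, even if it may use polynomially many vertices (Theorem 6).

The algorithm rests on a structural result. Let $v$ be a schedule that processes the jobs in non-decreasing order of $x_j$. Apart from at most $6\log_2n+9$ exceptions, each schedule in the decomposition is $v$ itself or is obtained from $v$ by moving one job.

We first place any given point in a parallelepiped whose vertices are schedules. The binary digits of the point's coordinates in this parallelepiped give $O(\log n)$ schedules that approximate it. The main difficulty is to repair the error exactly, since the error can be enormous compared with the short jobs. We select certain long jobs, called anchors, and repair the error by moving only these. For this to work, the point to be approximated must be prepared so that every error is covered by a margin of the right scale. A final elimination reduces the number of vertices to $n$.

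Several tools are borrowed. From [6] we take the use of half times and the observation that half of the total weight can be reserved for $v$. Our merging procedures follow the pool-adjacent-violators scheme [2]. Similar merge trees occur in rate splitting for multiple access channels [9, 12]. The elimination uses the table lookup technique of [1]. The lower bound uses a volume estimate in the spirit of [3], which we derive by Maurey's sampling argument [10].

## 1. The Single Machine Scheduling Polytope

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $p_j>0$ for all $j\in N$. The *half time* of job $j$ is its completion time minus $p_j/2$. We identify a schedule with its vector of half times, and denote the convex hull of all schedules by $Q$. This is a translate of the completion time polytope, and its vertices are exactly the schedules [11].

Fix $x\in Q$ and label the jobs so that $x_1\le\dots\le x_n$. Let $v$ be the schedule with order $1,\dots,n$, and put $t_k=p_1+\dots+p_k$, with $t_0=0$. We call the indices $0,\dots,n$ *cuts*, and think of cut $k$ as lying between jobs $k$ and $k+1$. For cuts $a<b$, the set $(a,b]=\{a+1,\dots,b\}$ is a *block* of *length* $t_b-t_a$.

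**Definition 1 (profile, slope, bend).** A *profile* is a real vector $f=(f_0,\dots,f_n)$ with $f_0=f_n=0$. Its *slope* at job $j$ and its *bend* at a cut $0<k<n$ are

$$f'_j=\frac{f_j-f_{j-1}}{p_j}\qquad\text{and}\qquad \Delta f_k=f'_{k+1}-f'_k .$$

Let $H=\{y\in\mathbb R^n\mid\sum_jp_j(y_j-v_j)=0\}$. The *slack profile* of $y\in H$ is given by

$$\sigma(y)_k=\sum_{j\le k}p_j(y_j-v_j).$$

The map $\sigma$ is an affine bijection from $H$ to the space of profiles, with inverse $f\mapsto v+f'$. For a schedule $u$, the contributions of pairs of jobs within $(0,k]$ cancel, so

$$\sum_{j\le k}p_j(u_j-v_j)=\sum_{\substack{i\le k<j\\ j\text{ precedes }i\text{ in }u}}p_ip_j .\tag{1}$$

In particular, $Q\subseteq H$. We write $S=\sigma(Q)$ and $s=\sigma(x)$. As $S$ is convex and contains $\sigma(v)=0$, we have $\omega S\subseteq\omega S+\omega'S=(\omega+\omega')S$ for all $\omega,\omega'\ge0$. Since $x$ is sorted,

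$$\Delta s_k\ge-\tfrac12(p_k+p_{k+1})\qquad\text{for all }0<k<n.\tag{2}$$

For $a<k<b$, the *tent* $T^{a,k,b}\in S$ is the slack profile of the schedule obtained from $v$ by exchanging the blocks $(a,k]$ and $(k,b]$. By (1),

$$T^{a,k,b}_i=\begin{cases}(t_i-t_a)(t_b-t_k)&\text{if }a\le i\le k,\\ (t_k-t_a)(t_b-t_i)&\text{if }k\le i\le b,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

Put $m=t_b-t_a$. Strictly between $a$ and $b$, the only non-zero bend of this tent is $-m$, at cut $k$. Hence every profile $f$ satisfies

$$f_i=\frac{(t_b-t_i)f_a+(t_i-t_a)f_b}{m}-\sum_{a<k<b}\frac{\Delta f_k}{m}\,T^{a,k,b}_i\qquad\text{for }a\le i\le b,\tag{4}$$

because both sides agree at $a$ and $b$ and have the same bends in between.

We say that a profile *lives on* $(a,b]$ if it vanishes at all cuts $i\le a$ and $i\ge b$.

**Lemma 1.** *Let $\omega>0$ and $f,g\in\omega S$.*

*(a) We have $f\ge0$. If $f_a=f_b=0$ and $j\in(a,b]$, then $|f'_j|\le\omega(t_b-t_a-p_j)$.*

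*(b) If $f$ lives on $(a,k]$, $g$ lives on $(k,b]$, and $0\le\alpha\le\omega$, then $f+g+\alpha T^{a,k,b}\in\omega S$.*

PROOF. By scaling, assume $\omega=1$. Write $f$ as a convex combination of slack profiles of schedules, with positive coefficients. By (1), these profiles are non-negative. If $f_i=0$, then they all vanish at $i$, so all these schedules process the jobs $(0,i]$ first.

In (a), each of these schedules therefore processes job $j$ within the time interval $[t_a,t_b]$, as does $v$. This gives the bound on $f'_j$.

In (b), the schedules used for $f$ rearrange only $(a,k]$, and those used for $g$ rearrange only $(k,b]$. By convexity, it suffices to treat one schedule of each kind and $\alpha\in\{0,1\}$. Perform both rearrangements, and exchange the two blocks if $\alpha=1$. By (1), the resulting schedule has the required slack profile. □

## 2. Parallelepipeds

The following lemma lets us treat any one point of $Q$ as a point of a cube.

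**Lemma 2.** *Given $y\in Q$, one can compute in $O(n\log n)$ time a vector $\theta\in[0,\frac12]^{n-1}$ and an affine map $\Phi:\mathbb R^{n-1}\to H$ such that $\Phi(\theta)=y$ and $\Phi(z)$ is a schedule for every $z\in\{0,1\}^{n-1}$. The map $\Phi$ can be evaluated in $O(n)$ time.*

PROOF. Sort the jobs by $y_j$. Within this proof, $v$, the cuts, the slack profiles and the tents refer to this order. For a block $B$, let $D(B)$ be the mean of $y_j-v_j$ over $B$, with weights $p_j$.

Start with the partition into single jobs. While there are adjacent blocks $L=(a,k]$ and $R=(k,b]$ with $D(L)\ge D(R)$, merge them and record

$$T^k=T^{a,k,b},\qquad\theta_k=\frac{D(L)-D(R)}{t_b-t_a}.$$

The mean of $v$ over $R$ exceeds its mean over $L$ by $(t_b-t_a)/2$. The mean of $y$ over $R$ is at least its mean over $L$. Hence $0\le\theta_k\le\frac12$.

Suppose that the process stops with several blocks. Their values $D$ increase strictly from left to right and have weighted mean $D(N)=0$. So the first value is negative, contradicting $\sigma(y)\ge0$. Thus every cut $0<k<n$ is used in exactly one merge, and the merges form a binary tree. Define

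$$\Phi(z)=v+\sum_{k=1}^{n-1}z_k\,(T^k)'.$$

For a binary vector $z$, this is the schedule in which the two blocks merged at cut $k$ appear in reversed order exactly if $z_k=1$. For the merge at $k$, we have

$$D(L)-D(L\cup R)=\theta_k(t_b-t_k),\qquad D(R)-D(L\cup R)=-\theta_k(t_k-t_a).$$

These are the slopes of $\theta_kT^k$ on $L$ and on $R$. Summing them along the path from the root to job $j$ gives $y_j-v_j$. Hence $\Phi(\theta)=y$.

After sorting, the merges take $O(n)$ time: scan the jobs from left to right, keep the blocks on a stack, and merge the top two whenever possible. One traversal of the tree evaluates $\Phi$. □

Lemma 2 already gives a fast lottery. If the $z_k$ are random bits with means $\theta_k$, then $\Phi(z)$ is a random schedule with mean $y$. It does not yet give a short incremental encoding, because changing one bit moves two entire blocks.

## 3. Anchors and Jumps

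We return to the labeling in which $x$ is sorted, and fix the constants

$$\varepsilon=\frac1{72n^3},\qquad\eta=\frac{\varepsilon}{n^3}.$$

Informally, a job is an anchor if on each side there is a nearby cut with little slack. Both distance and slack are measured on the scale of that job.

**Definition 2 (anchor, jump).** Job $j$ is an *anchor* if there are cuts $a<j\le b$ with

$$t_j-t_a\le np_j,\qquad t_b-t_{j-1}\le np_j,\qquad s_a\le\varepsilon p_j^2,\qquad s_b\le\varepsilon p_j^2 .$$

A *jump* is a schedule obtained from $v$ by moving one anchor to the left or to the right, such that none of the jobs it passes is an anchor, except possibly the last one.

A longest job is an anchor, as witnessed by $a=0$ and $b=n$.

**Definition 3 (flat profile).** For $0<k<n$, let $c_k$ be $\varepsilon$ times the total processing time of the anchors in $\{k,k+1\}$. A profile $F$ is *flat* if $0\le F\le s$ and $\Delta F_k\ge-c_k$ for all $0<k<n$.

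The next two lemmas are the structural part of our result. The first shows that a flat profile can be realized by jumps of small total weight.

**Lemma 3.** *Given the anchors and a flat profile $F$, one can select in $O(n)$ time jumps $u^1,\dots,u^{n-1}$ whose slack profiles form a basis of the space of profiles, such that*

$$F=\sum_{k=1}^{n-1}\mu_k\,\sigma(u^k)\qquad\text{with }\mu_k\ge0\text{ and }\sum_{k=1}^{n-1}\mu_k\le\tfrac14 .$$

*The coordinates of any profile in this basis can be computed in $O(n)$ time.*

PROOF. We first bound $F$ next to an anchor $j$. Take $a,b$ as in Definition 2, and put $m=t_b-t_a\le2np_j$. The tents $T^{a,k,b}$ have height at most $m^2/4$, and $\sum_{a<k<b}c_k\le2\varepsilon m$. So (4) gives $F_i\le\varepsilon p_j^2+\varepsilon m^2/2$ for $a\le i\le b$. With $\delta=3\varepsilon n^2$, it follows that

$$0\le F_{j-1},F_j\le\delta p_j^2\quad\text{and}\quad|F'_j|\le\delta p_j\qquad\text{for every anchor }j.\tag{5}$$

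The anchors divide the cuts $1,\dots,n-1$ into groups, which we treat separately. Consider consecutive anchors $i<j$ and the group of cuts $i,\dots,j-1$. At a cut $k$ of this group, (3) gives

$$\begin{aligned}T^{a,j-1,j}_k&=p_j\,(t_k-t_a)^+&&\text{for }i-1\le a\le j-2,\\ T^{i-1,i,b}_k&=p_i\,(t_b-t_k)^+&&\text{for }i+1\le b\le j-1,\end{aligned}\tag{6}$$

where $r^+=\max\{r,0\}$. These tents vanish outside the group. They are slack profiles of jumps of $j$ to the left and of $i$ to the right.

Let $g$ be a cut of the group that minimizes $F_g/(t_g-t_{i-1})$, and let $\gamma\ge0$ be the minimum. Put $G_k=F_k-\gamma(t_k-t_{i-1})$ for $i\le k<j$. Then $G\ge0$ and $G_g=0$. Moreover, $G_k$ is convex as a function of $t_k$, since $c_k=0$ for $i<k<j-1$. Therefore, on the group,

$$F_k=\gamma(t_k-t_{i-1})+\sum_{a=g}^{j-2}\alpha_a(t_k-t_a)^++\sum_{b=i+1}^{g}\beta_b(t_b-t_k)^+\tag{7}$$

with non-negative coefficients. Explicitly, $\alpha_g=G'_{g+1}$ and $\beta_g=-G'_g$ whenever these terms occur, and the others are $\alpha_a=\Delta G_a$ and $\beta_b=\Delta G_b$.

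By (6), equation (7) is a combination of exactly $j-i$ jumps, with weights $\gamma/p_j$, $\alpha_a/p_j$ and $\beta_b/p_i$. With $g$ kept fixed, the same formulas expand any vector on the group in linear time, possibly with negative coefficients. So these $j-i$ tents form a basis for the group.

Next we bound the weights. By (5) and the choice of $g$,

$$\gamma\le\frac{\min\{F_i,F_{j-1}\}}{p_i}\le\delta\min\{p_i,p_j\}.$$

If the first sum in (7) is non-empty, then job $j-1$ is not an anchor, and

$$\sum_a\alpha_a=F'_{j-1}-\gamma\le F'_j+c_{j-1}\le(\delta+\varepsilon)p_j .$$

If the second sum is non-empty, then job $i+1$ is not an anchor, and

$$\sum_b\beta_b=\gamma-F'_{i+1}\le\gamma-F'_i+c_i\le(2\delta+\varepsilon)p_i .$$

So the total weight for the group is at most $4\delta+2\varepsilon\le6\delta$.

Two groups remain. If $j$ is the first anchor, then $F$ is convex and non-negative on the cuts $0,\dots,j-1$, and $F_0=0$. Here we use only the first sum in (7), with $\gamma=0$ and $g=0$. This gives $j-1$ jumps for the cuts $1,\dots,j-1$. If $i$ is the last anchor, we use only the second sum, with $\gamma=0$ and $g=n$. This gives $n-i$ jumps for the cuts $i,\dots,n-1$. The same formulas and estimates apply in both cases.

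There are fewer than $n$ non-empty groups, so the total weight is at most $6\delta n=\frac14$. □

The second lemma splits $s$ into an element of $\frac34S$, which we will approximate, and a flat profile. The flat profile has a margin in its bends that will absorb the approximation error.

**Lemma 4.** *Given $s$ and the anchors, one can compute in $O(n)$ time a partition $\Pi$ of $N$ into blocks and a profile $f\ge0$ such that*

*(i) $s-f\in\frac34S$;*

*(ii) $f_k=s_k$ and $\Delta f_k\ge-c_k$ at every cut $k$ between two blocks of $\Pi$;*

*(iii) $\Delta f_k=-c_k+\eta(t_b-t_a)$ whenever $(a,b]\in\Pi$ and $a<k<b$.*

PROOF. With any partition into blocks we associate a profile $f$. On a block $(a,b]$ of length $m$, it is given by

$$f_i=\frac{(t_b-t_i)s_a+(t_i-t_a)s_b}{m}+\sum_{a<k<b}\Big(\frac{c_k}{m}-\eta\Big)T^{a,k,b}_i\qquad\text{for }a\le i\le b.\tag{8}$$

This profile agrees with $s$ at the ends of all blocks and satisfies (iii). Start with the partition into single jobs, for which $f=s$. While some cut $k$ between two blocks has $\Delta f_k<-c_k$, merge these blocks and update $f$. The final partition $\Pi$ satisfies (ii).

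*Non-negativity.* Consider a block $(a,b]$ of length $m$ and a cut $a<i<b$. Put $q=(t_i-t_a)(t_b-t_i)$. Let $h$ be a longest job of the block, so that $m\le np_h$. Since $T^{a,k,b}_i\le q$ for every $k$, the terms with $\eta$ subtract at most $\eta nq=\varepsilon q/n^2$ in (8). All other terms are non-negative. It thus suffices to find one that is at least $\varepsilon p_h^2q/m^2$.

If $h$ is not an anchor, then $\max\{s_a,s_b\}>\varepsilon p_h^2$, because $a$ and $b$ satisfy the two distance conditions of Definition 2. The first term of (8) is then at least

$$\varepsilon p_h^2\,\frac{\min\{t_i-t_a,\;t_b-t_i\}}{m}\ge\frac{\varepsilon p_h^2q}{m^2}.$$

If $h$ is an anchor, let $k=h$ if $i\ge h$, and $k=h-1$ otherwise. Then $a<k<b$ and $c_k\ge\varepsilon p_h$. By (3), $T^{a,k,b}_i\ge p_hq/m$. So the term $(c_k/m)T^{a,k,b}_i$ is large enough.

*Property (i).* For a current block $B$, let $e^B$ be the profile that lives on $B$ and agrees there with $s-f$. We claim that throughout the process

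$$e^B\in\omega_BS,\qquad\text{where }\omega_B=\tfrac12+\eta|B|^2 .\tag{9}$$

Initially, $e^B=0$. Suppose that $L=(a,k]$ and $R=(k,b]$ are merged into a block $B$ of length $m$, and that $f$ is replaced by $\tilde f$. Put $\omega=\max\{\omega_L,\omega_R\}$. By (4),

$$f-\tilde f=\sum_{a<i<b}\frac{\Delta\tilde f_i-\Delta f_i}{m}\,T^{a,i,b}.$$

By (iii), the coefficients for $i\ne k$ lie in $[0,\eta]$. The coefficient for $i=k$ is $\eta+\alpha$, where $\alpha=(-c_k-\Delta f_k)/m>0$. From (2), Lemma 1(a) and $\omega\ge\frac12$, we obtain

$$\begin{aligned}-\Delta f_k&=-\Delta s_k+(e^R)'_{k+1}-(e^L)'_k\\&\le\tfrac12(p_k+p_{k+1})+\omega(m-p_k-p_{k+1})\le\omega m .\end{aligned}$$

Hence $\alpha\le\omega$, and Lemma 1(b) gives $e^L+e^R+\alpha T^{a,k,b}\in\omega S$. The new profile $e^B=e^L+e^R+f-\tilde f$ is obtained from this by adding $|B|-1$ tents with coefficients in $[0,\eta]$. As $\omega+\eta(|B|-1)\le\omega_B$, this proves (9).

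Finally, add up the profiles $e^B$ for $B\in\Pi$ from left to right, using Lemma 1(b) with $\alpha=0$. This gives $s-f\in(\frac12+\eta n^2)S\subseteq\frac34S$.

*Computation time.* The merging test needs only the first and last slopes of $f$ on each block. By (8), these are

$$\begin{aligned}f'_{a+1}&=\frac{s_b-s_a}{m}+\sum_{a<k<b}\Big(\frac{c_k}m-\eta\Big)(t_b-t_k),\\ f'_b&=\frac{s_b-s_a}{m}-\sum_{a<k<b}\Big(\frac{c_k}m-\eta\Big)(t_k-t_a).\end{aligned}$$

With prefix sums of $c_k$, $t_k$ and $c_kt_k$, both take constant time. So the stack procedure from Lemma 2 finds $\Pi$ in $O(n)$ time. Only then do we compute all values of $f$, from the first slope of each block and the bends in (iii). □

## 4. Decomposition Algorithm

The algorithm splits $s$ according to Lemma 4 and approximates the part in $\frac34S$ by means of Lemma 2. What remains of $s$ is flat, so Lemma 3 expresses it by jumps. This uses $n+O(\log n)$ vertices, and a last step removes the surplus. We use the following notation.

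$K$: the number $\lceil\log_2(2/\eta)\rceil$, which is at most $6\log_2n+9$;

$w^1,\dots,w^K$: the schedules used for the approximation;

$u^0,\dots,u^{n-1}$: the schedule $u^0=v$ and the jumps from Lemma 3, which together form an affine basis of $H$;

$\psi(y)$: the vector of barycentric coordinates of $y\in H$ in this basis;

$W$: the $n\times K$ matrix with columns $\psi(w^1),\dots,\psi(w^K)$;

$\Lambda$: the polyhedron $\{\lambda\in\mathbb R^K\mid\lambda\ge0,\ W\lambda\le\psi(x)\}$.

---

**Algorithm 1:** Sparse Decomposition

**input:** positive processing times $p$, point $x\in Q$

**output:** at most $n$ vertices of $Q$ with their coefficients, in incremental encoding

1. Sort the jobs by $x_j$. Compute $v$, $s$ and the anchors.
2. Compute $f$ by Lemma 4, and set $y:=v+\frac43(s-f)'$.
3. Compute $\Phi$ and $\theta$ for $y$ by Lemma 2.
4. For $\ell=1,\dots,K$, let $z^\ell\in\{0,1\}^{n-1}$ consist of the $\ell$-th binary digits of the entries of $\theta$. Set $w^\ell:=\Phi(z^\ell)$ and $\lambda_\ell:=\frac34\,2^{-\ell}$.
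5. Set $F:=s-\sum_\ell\lambda_\ell\,\sigma(w^\ell)$, and select $u^1,\dots,u^{n-1}$ for $F$ by Lemma 3.
6. Starting from $\lambda$, find a vertex $\lambda^*$ of $\Lambda$. Set $\mu^*:=\psi(x)-W\lambda^*$.
7. Output the $u^k$ with $\mu^*_k>0$ and the $w^\ell$ with $\lambda^*_\ell>0$, with these coefficients.

---

**Theorem 5.** *For all positive processing times and every $x\in Q$, Algorithm 1 writes $x$ as a convex combination of at most $n$ vertices of $Q$. All but at most $6\log_2n+9$ of these vertices are equal to $v$ or are obtained from $v$ by moving one job. With unit-cost arithmetic, the algorithm takes $O(n\log n)$ time, including the time to write the incremental encoding.*

PROOF. *The profile $F$ is flat.* By Lemma 4(i), we have $y\in Q$, so line 3 is valid. The binary expansion in line 4 reads

$$\theta=\sum_{\ell=1}^K2^{-\ell}z^\ell+2^{-K}\rho\qquad\text{with }\rho\in[0,1]^{n-1}.$$

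This is a convex combination, and $\Phi(\rho)\in Q$. Applying the affine map $\frac34\,\sigma\circ\Phi$ gives

$$s-f=\sum_{\ell=1}^K\lambda_\ell\,\sigma(w^\ell)+r\qquad\text{with }r\in2^{-K}S.$$

All terms on the right are non-negative. Thus $0\le r\le s-f$, and $F=f+r$ satisfies $0\le F\le s$.

At a cut $k$ between two blocks of $\Pi$, the non-negative profile $r$ vanishes. Hence $\Delta r_k\ge0$, and Lemma 4(ii) gives $\Delta F_k\ge-c_k$. At a cut $k$ inside a block of length $m$, Lemma 1(a) gives

$$\Delta r_k\ge-2\cdot2^{-K}m\ge-\eta m .$$

So Lemma 4(iii) again gives $\Delta F_k\ge-c_k$. Therefore $F$ is flat, and line 5 is valid.

*The output is a decomposition.* The entries of $\psi(x)$ sum to one, and so do the entries of each column of $W$. Hence, for every $\lambda\in\mathbb R^K$,

$$x=\sum_{\ell=1}^K\lambda_\ell w^\ell+\sum_{k=0}^{n-1}\big(\psi(x)-W\lambda\big)_k\,u^k\tag{10}$$

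is an affine combination. It is a convex combination exactly if $\lambda\in\Lambda$. In particular, $\Lambda$ is bounded.

For the vector $\lambda$ of line 4, applying $\sigma$ to (10) shows that the coefficients of $u^1,\dots,u^{n-1}$ are the numbers $\mu_k\ge0$ of Lemma 3. The coefficient of $u^0$ is at least $1-\frac34-\frac14=0$. So $\lambda\in\Lambda$.

At the vertex $\lambda^*$, at least $K$ of the $n+K$ inequalities of $\Lambda$ are tight. Hence at most $n$ coefficients in (10) are non-zero. Apart from the at most $K$ schedules $w^\ell$, only $v$ and jumps are used.

*Time for lines 1 to 5.* For each job $j$, the cuts $a$ that satisfy the distance condition of Definition 2 form an interval, and so do the cuts $b$. We find both intervals by binary search, and the minimum of $s$ on each by a balanced tree of range minima. Thus line 1 takes $O(n\log n)$ time. The digits in line 4 are found by repeated doubling and comparison. By Lemmas 2, 3 and 4, lines 2 to 5 take $O(n\log n+nK)$ time.

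*Time for line 6.* By Lemma 3, one evaluation of $\psi$ takes $O(n)$ time. So we can store $W$ in $O(nK)$ time. We maintain $\lambda$, the vector $\psi(x)-W\lambda$, and a set of linearly independent tight inequalities, which is initially empty.

While this set has fewer than $K$ members, Gaussian elimination finds a direction $d\ne0$ orthogonal to their normals in $O(K^3)$ time. We move $\lambda$ along $d$ until an inequality blocks the movement, possibly at once. Such an inequality exists because $\Lambda$ is bounded. Its normal is not orthogonal to $d$, so we can add it to the set. After $K$ rounds, $\lambda$ is a vertex. Given $Wd$, a round takes $O(n+K^3)$ time.

It remains to compute $Wd$ in $O(n)$ time. Since $\psi\circ\Phi$ is affine,

$$Wd=\psi\Big(\Phi\Big(\sum_\ell d_\ell z^\ell\Big)\Big)+\Big(\sum_\ell d_\ell-1\Big)\,\psi(\Phi(0)).$$

So we only need the vector $\sum_\ell d_\ell z^\ell$. Split the indices $1,\dots,K$ into $O(1)$ sets of size at most $\lfloor\log_2n\rfloor$. For each set and each coordinate $k$, store the corresponding bits $z^\ell_k$ as an integer less than $n$. This is done once, in $O(nK)$ time. Given $d$, tabulate for each set the at most $n$ subset sums of its entries $d_\ell$, with one addition per subset. Each coordinate of $\sum_\ell d_\ell z^\ell$ is then a sum of $O(1)$ table entries. Altogether, line 6 takes $O(nK+K^4)=O(n\log n)$ time.

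*Time for line 7.* Write $v$ into the array. For each anchor and each direction, move the anchor one position at a time as far as Definition 2 allows, and then move it back. This walk visits every jump, and we report the required ones on the way. Each job is passed by at most one anchor from each side, so there are at most $4n$ steps. Each step exchanges two adjacent jobs and changes two entries of the array. Finally, write the required schedules $w^\ell$ in full, with at most $nK$ assignments. □

## 5. Lower Bound

We consider deterministic algorithms that handle real numbers only by $+,-,\times,/$ and two-way comparisons. Such an algorithm may specify its output vertices by their coordinates, in full or incrementally. It may also specify them by discrete data, such as permutations, in any encoding. The following bound depends neither on the cost of sorting the input nor on the cost of writing the output.

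**Theorem 6.** *Let $p_j=1$ for all $j$, let $d=\lfloor n/2\rfloor$, and let $2\le M\le2^d$. An algorithm of the above kind that decomposes every $x\in Q$ with $x_1\le\dots\le x_n$ into at most $M$ vertices makes at least*

$$\frac d2\log_2\frac d{\log_2M}-5d$$

*comparisons in the worst case. This is $\Omega(n\log n)$ if $M$ is polynomial in $n$.*

PROOF. For $\xi\in[0,1]^d$, obtain $x(\xi)\in Q$ from $v$ by adding $\xi_i$ to coordinate $2i-1$ and subtracting it from coordinate $2i$, for $i=1,\dots,d$. This point is sorted if $\xi\in[0,\frac12]^d$. Its slack vanishes at all even cuts. So by (1), every vertex with a positive coefficient in a decomposition of $x(\xi)$ has the form $x(z)$ with $z\in\{0,1\}^d$.

An algorithm with at most $C$ comparisons has at most $2^C$ execution paths. We may ignore the paths whose inputs $\xi\in[0,\frac12]^d$ form a set of measure zero. On each remaining path, the output vertices are fixed. For discrete output, this is immediate. An output coordinate is a rational function of $\xi$ that takes finitely many values on a set of positive measure, so it is constant as well. Consequently, up to measure zero, $[0,\frac12]^d$ is covered by at most $2^C$ sets $\operatorname{conv}Z$ with $Z\subseteq\{0,1\}^d$ and $|Z|\le M$.

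Let $\xi\in\operatorname{conv}Z$, and draw $k$ independent points from a distribution on $Z$ with mean $\xi$. The expected squared distance of their average from $\xi$ is at most $d/(4k)$. Hence $\operatorname{conv}Z$ is covered by $M^k$ balls of radius $\sqrt{d/(4k)}$. A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. For $k=\lceil d/\log_2M\rceil$, we have $M^k\le4^d$, and therefore

$$2^{-d}\le2^C\,4^d\Big(\frac{\pi e}{2k}\Big)^{d/2}.$$

Taking logarithms proves the claim. □

## 6. Conclusions

In the incremental encoding, with unit-cost arithmetic and comparisons, the deterministic complexity of the decomposition problem for the single machine scheduling polytope is $\Theta(n\log n)$. The upper bound does not depend on the ratios of the processing times.

Theorem 6 bounds the number of comparisons and not the length of the output. We do not know whether $O(n)$ coordinate changes suffice for all processing times, as they do for the permutahedron [4]. Our argument also relies on the linear order of the jobs, so it does not settle the question raised in [6] of a combinatorial algorithm for arbitrary zonotopes.

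## References

[1] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradžev. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11:1209–1210, 1970.

[2] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26(4):641–647, 1955.

[3] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2:319–326, 1987.

[4] T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *Journal of the ACM*, 25(1):92–101, 1978.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] R. Hoeksma, B. Manthey, and M. Uetz. Efficient implementation of Carathéodory's theorem for the single machine scheduling polytope. *Discrete Applied Mathematics*, 215:136–145, 2016.

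[7] R. Hoeksma and M. Uetz. Two dimensional optimal mechanism design for a sequencing problem. In *Integer Programming and Combinatorial Optimization*, volume 7801 of *Lecture Notes in Computer Science*, pages 242–253. Springer, 2013.

[8] T. Kletti, J.-M. Renders, and P. Loiseau. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In *Proc. 15th ACM Int. Conf. on Web Search and Data Mining (WSDM)*. ACM, 2022.

[9] X. Mao, Q. Qiu, H. Chen, and P. Qiu. An algorithm to realize rate splitting multiple access in Gaussian multi-access channel. arXiv:1608.03663, 2016.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

[11] M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58(1):263–285, 1993.

[12] B. Rimoldi and R. Urbanke. A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Transactions on Information Theory*, 42(2):364–375, 1996.

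[13] D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano. Online prediction under submodular constraints. In *Algorithmic Learning Theory*, volume 7568 of *Lecture Notes in Computer Science*, pages 260–274. Springer, 2012.

[14] S. Yasutake, K. Hatano, S. Kijima, E. Takimoto, and M. Takeda. Online linear optimization over permutations. In *Algorithms and Computation*, volume 7074 of *Lecture Notes in Computer Science*, pages 534–543. Springer, 2011.
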